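# Exponential Lower Bounds for Long-Memory ADAM in On-line Learning of Integrator Chain Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The paper determines how accurate the recursive ADAM algorithm of Wigren, Zhang and Mattsson can be on their integrator chain model. The second moment is a running mean ($\beta_2\to1$), the gain decays as $1/t$, and the noise is bounded and white. When the estimates converge to a true parameter vector with nonsingular Hessian, the excess prediction error accumulated over $N$ samples behaves as $\mathcal J\sigma^2\log N$. A Gauss-Newton algorithm gives $\mathcal J$ equal to the number of parameters. It is proved that ADAM gives $\mathcal J\ge\gamma^{n-1}/(4n^2)$ for every stable linear or Hammerstein system of order $n$ with one weight per chain state. This holds for all bounded stationary ergodic inputs, sampling periods and tunings. The constant $\gamma$ is given by a minimax formula, lies between 2.60 and 2.67, and is shown by examples to be the exact base. The bound extends to contractive recurrent networks, up to an explicit factor. Further bounds treat the sign-sign setting and arbitrary diagonal scalings.

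## I. INTRODUCTION

ADAM [2] is attractive for on-line learning because its update needs only a few operations per parameter. Wigren, Zhang and Mattsson [1] combined a recursive version of it with a structured recurrent neural network (RNN), in which a static nonlinearity drives a chain of $n$ discretized integrators. They analysed convergence for gains proportional to $1/t$ in two settings. The limit $\beta_2\to1$ gives a diagonally normalized gradient algorithm, and $\beta_1=\beta_2=0$ gives a sign-sign algorithm. They also anticipated better performance from both the embedded structure and the normalization. Their convergence theorem contains no rate, and the present paper asks how good a rate can be added to it.

The effect of the parameterization on conditioning is a classical topic in system identification [3], [4]. For the integrator chain, diagonal scaling through the sampling period was proposed in [5]. For a restricted class of linear systems in shift operator form, gradient methods have polynomial guarantees [6]. Limit theorems and rates for ADAM appear in [7], [8], and its preconditioning effect on deterministic quadratics is studied in [9]. Upper bounds for dynamic data, with an example where ADAM outperforms LMS, are given in [10]. These results leave open whether some system, input and tuning make ADAM efficient on a long chain.

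The closest earlier result is due to Beckermann [11]. Every positive definite Hankel matrix of order $n\ge3$ has condition number at least $\gamma_0^{n-1}/(16n)$, and the base $\gamma_0\approx3.210$ is exact. The decay of the singular values is bounded in [12]. The state covariance of the chain is unitarily equivalent to a Hankel matrix in the continuous time limit. However, diagonal normalization destroys the Hankel structure. Since the diagonal of a positive definite matrix is no worse conditioned than the matrix, [11] yields the base $\sqrt{\gamma_0}\approx1.79$ for the scaling of ADAM in that limit. It yields nothing for a general diagonal scaling.

All results below concern gains proportional to $1/t$, white noise, and runs that converge to a true parameter vector with nonsingular Hessian. The first contribution is a lower bound of order $\gamma^n/n^2$ for the long-memory setting, valid at every sampling period. It covers all stable linear and Hammerstein systems with one weight per chain state, and RNNs under a small gain or contraction condition. The second contribution is a construction showing that the base $\gamma\in(2.60,2.67)$ is exact. The normalization of ADAM thus lowers the best possible base from 3.21 to $\gamma$, and no further. Thirdly, the sign-sign setting is shown to obey a bound with base $\gamma_0^{1/3}$, under an excitation condition. The fourth contribution shows that every diagonal scaling leaves an exponential loss when the logarithmic bandwidth $L$ is bounded. The best exponent is asymptotic to $\pi^2n/(4L)$ for large $L$.

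Section II defines the model and the algorithms. Section III relates accuracy to conditioning, and Section IV derives the bounds. An explicit example and conclusions are given in Sections V and VI.

## II. THE MODEL AND THE RECURSIVE ALGORITHM

### A. Model Structure

Let $t$ count samples, let $q$ be the forward shift, and put $\delta=(q-1)/T_s$, where $T_s$ is the sampling period. The model of [1], run with the current estimate $\hat\theta(t)\in\mathbb R^d$, is

$$
\begin{aligned}
\hat x(t+1)&=F(\hat x(t),u(t),\hat\theta(t)),\qquad \hat y(t)=C\hat x(t),\\
F(x,u,\theta)&=x+T_s\,\big(x_2\ \ \dots\ \ x_n\ \ f(x,u,\theta)\big)^\top .
\end{aligned}\tag{1}
$$

Hence $\hat x_{k+1}=\delta^k\hat x_1$, whatever $f$ is. The gradient is generated by

$$
\Psi(t+1)=F_x\Psi(t)+F_\theta,\qquad \psi(t)=(C\Psi(t))^\top, \tag{2}
$$

where the Jacobians have the same arguments as $F$ in (1). The term *linear chain* refers to $f=u-\theta^\top x$ with $C=(1\ 0\ \dots\ 0)$.

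### B. Algorithm

With $\varepsilon(t)=y(t)-\hat y(t)$ and $0\le\beta_1<1$, consider

$$
\begin{aligned}
\mathbf m(t)&=\beta_1\mathbf m(t-1)-(1-\beta_1)\psi(t)\varepsilon(t),\\
\hat\theta(t)&=\hat\theta(t-1)-\frac{\alpha(t)}{1-\beta_1^t}K(t)\mathbf m(t).
\end{aligned}\tag{3}
$$

In [1], the setting $\beta_2\to1$ is represented by a running mean of the squared gradients. This gives *long-memory ADAM*,

$$
K(t)=\operatorname{diag}\big(\sqrt{v_i(t)}+\epsilon\big)^{-1},\qquad v_i(t)=\frac1t\sum_{j\le t}\psi_i^2(j)\varepsilon^2(j), \tag{4}
$$

where $\epsilon\ge0$ and $0^{-1}$ is read as $0$. The second setting of [1] is the sign-sign algorithm

$$
\hat\theta(t)=\hat\theta(t-1)+\alpha(t)\operatorname{sign}(\psi(t))\operatorname{sign}(\varepsilon(t)). \tag{5}
$$

All initial values are deterministic.

## III. ACCURACY ANALYSIS

### A. Conditions

The labels below are local to this paper.

- **M1:** $n\ge2$, the output is scalar, and $f$ is twice continuously differentiable.
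- **G1:** $\alpha(t)\ge0$ is deterministic and $t\alpha(t)\to\bar\alpha\in(0,\infty)$.
- **S1:** $y(t)=Cx^\star(t)+w(t)$, where $x^\star,\Psi^\star,\psi^\star$ solve (1), (2) for all integers $t$ at a fixed $\theta^\star$. The process $(u,x^\star,\Psi^\star)$ is bounded, strictly stationary and ergodic. Along it, $\|F_x^\star(t-1)\cdots F_x^\star(j)\|\le c_0\rho^{t-j}$ for $t>j$, with constants $c_0$ and $\rho<1$.
- **S2:** $w$ is i.i.d., bounded and independent of $(u,x^\star,\Psi^\star)$, with zero mean and variance $\sigma^2>0$.
- **S3:** $H=E[\psi^\star\psi^{\star\top}]$ is positive definite.

The analysis is carried out on the event of successful learning,

$$
\mathcal C=\{\hat\theta(t)\to\theta^\star,\ \ \hat x(t)-x^\star(t)\to0\}.
$$

Accuracy is measured by the normalized accumulated excess prediction error

$$
J(N)=\frac1{\sigma^2\log N}\sum_{t\le N}e^2(t),\qquad e(t)=Cx^\star(t)-\hat y(t). \tag{6}
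$$

Two further conditions describe the gain matrix and the role of the chain.

- **A1:** $K(t)$ is symmetric and computed from the data up to time $t$. W.p.1 on $\mathcal C$, it tends to a positive definite $K$, and $K(t)-K(t-1)=O(1/t)$.
- **M2:** $H$ has an $n\times n$ principal block $H_n$ with $R\le H_n\le\Gamma R$. Here $R$ is the second moment matrix of $(\nu,\delta\nu,\dots,\delta^{n-1}\nu)$ for some real stationary process $\nu$.

Under S3, M2 always holds for some $\Gamma$, so its content is the size of $\Gamma$. The following three cases give explicit values. In each case the block belongs to weights $\theta_0,\dots,\theta_{n-1}$ that multiply $x_1,\dots,x_n$. Write $c(\delta)=\sum_kc_k\delta^k$ and $\psi_c=\sum_kc_k\psi_k^\star$, and let $\|\cdot\|_2$ be the root mean square.

*1) Linear and Hammerstein systems.* Let $f=-\sum_k\theta_kx_{k+1}+f_0(u,\theta')$, where $f_0$ may be a neural network. Let $a(\delta)=\delta^n+\sum_k\theta_k^\star\delta^k$ be stable. Time invariant filters commute, so $\psi_k^\star=\delta^k\nu$ with $\nu=-a(\delta)^{-1}Cx^\star$. Thus $\Gamma=1$ for every $C$.

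*2) Neural feedback with small gain.* Let $f_0$ also depend on $x_1$, and let $C=(1\ 0\ \dots\ 0)$. Suppose that $\sup|\partial f_0/\partial x_1|$ times the peak gain of $a(\delta)^{-1}$ is at most $\varrho<1$. By (2),

$$
\psi_c-a(\delta)^{-1}\big[(\partial f_0/\partial x_1)\psi_c\big]=-c(\delta)a(\delta)^{-1}x_1^\star .
$$

The norm of the left side lies between $(1-\varrho)\|\psi_c\|_2$ and $(1+\varrho)\|\psi_c\|_2$. Hence $\Gamma=((1+\varrho)/(1-\varrho))^2$.

*3) Contractive RNNs.* Let $f$ be a network, let $C=(1\ 0\ \dots\ 0)$, and let the $\theta_k$ be the state weights of one first layer neuron. Then $\partial f/\partial\theta_k=g(t)x_{k+1}^\star(t)$ for a scalar $g(t)$. In shift form, (2) becomes

$$
\Big(q^n-\sum_{j<n}a_j(t)q^j\Big)\psi_c=T_s^n\,g(t)\,c(\delta)x_1^\star .
$$

Suppose that $\sum_j\sup|a_j|\le\varrho<1$ and $0<g_-\le|g|\le g_+$. The same norm estimate gives $\Gamma=\big((1+\varrho)g_+/((1-\varrho)g_-)\big)^2$.

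### B. Linearization

All estimates in this subsection hold w.p.1 on $\mathcal C$. They use the fact that uniform exponential stability of a linear recursion survives sufficiently small perturbations of its matrix.

The difference $\Psi-\Psi^\star$ obeys a recursion with matrix $F_x^\star+o(1)$ and input $o(1)$. Hence $\psi-\psi^\star\to0$, and $\mathbf m$ is bounded. The ergodic theorem gives $v_i(t)\to\sigma^2H_{ii}$. Therefore (4) satisfies A1 with

$$
K=\operatorname{diag}\big(\sigma\sqrt{H_{ii}}+\epsilon\big)^{-1}. \tag{7}
$$

The increments of $\tilde\theta=\hat\theta-\theta^\star$ are $O(1/t)$, both for (3) under A1 and for (5). Put $\eta(t)=\hat x(t)-x^\star(t)-\Psi^\star(t)\tilde\theta(t-1)$. Taylor expansion of (1) gives

$$
\eta(t+1)=(F_x^\star(t)+o(1))\eta(t)+O(|\tilde\theta(t)|^2+1/t).
$$

For $j\le t$ one has $|\tilde\theta(j)|^2\le|\tilde\theta(t)|^2+O((t-j)/j)$. Summation against the exponentially decaying transition matrices gives $\eta(t+1)=O(|\tilde\theta(t)|^2+1/t)$. Consequently

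$$
e(t)=-\psi^{\star\top}(t)\tilde\theta(t-1)+O(|\tilde\theta(t-1)|^2+1/t). \tag{8}
$$

The momentum in (3) is removed by a standard change of variables. Define

$$
\alpha_1(t)=\frac{\alpha(t)}{1-\beta_1^t},\qquad \alpha_2(t)=\sum_{k\ge1}\beta_1^k\alpha_1(t+k),\qquad \vartheta(t)=\tilde\theta(t)-\alpha_2(t)K(t)\mathbf m(t).
$$

Then $\vartheta=\tilde\theta+O(1/t)$. The identity $\alpha_2(t-1)=\beta_1(\alpha_1(t)+\alpha_2(t))$ and A1 give

$$
\vartheta(t)-\vartheta(t-1)=\tilde\alpha(t)K(t-1)\psi(t)\big(w(t)+e(t)\big)+O(t^{-2}), \tag{9}
$$

where $\tilde\alpha=(1-\beta_1)(\alpha_1+\alpha_2)$ satisfies $t\tilde\alpha(t)\to\bar\alpha$.

### C. The Accuracy Analysis Tool

The next lemma is a version of the quadratic strong law of stochastic approximation, cf. [13]. A proof is included because the regressors are only ergodic and no lower bound on $\bar\alpha$ is assumed. The filtration at time $t$ is generated by the entire process $(u,x^\star,\Psi^\star)$ and by $w(j)$, $j\le t$.

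*Lemma 1:* Assume S1–S3. Let $\zeta$ be adapted, $A(t)$ predictable, and $\xi(t)$ a martingale difference. Suppose that, on $\mathcal C$, $\zeta(t)\to0$ and

$$
\begin{aligned}
t\big(\zeta(t)-\zeta(t-1)\big)&=-A(t)\zeta(t-1)+\xi(t),\\
e(t)&=-\psi^{\star\top}(t)H^{-1/2}\zeta(t-1),
\end{aligned}
$$

both up to errors $o(|\zeta(t-1)|)+O(1/t)$. Suppose also that, on $\mathcal C$, $A(t)$, $\xi(t)$ and the conditional covariance of $\xi(t)$ are bounded, and that the time averages of $A(t)$ and of this covariance tend to $A$ and $\Sigma$. Then, w.p.1 on $\mathcal C$, if $\liminf J(N)$ is finite there is a matrix $\Pi\ge0$ with

$$
A\Pi+\Pi A^\top=\Pi+\Sigma,\qquad \operatorname{tr}\Pi\le\sigma^2\liminf J(N). \tag{10}
$$

*Proof:* Put

$$
Z_N=\sum_{t\le N}\zeta(t-1)\zeta^\top(t-1),\qquad \Delta_N=N|\zeta(N)|^2+\operatorname{tr}Z_N+\log N .
$$

A locally square integrable martingale satisfies $M_N=o(\langle M\rangle_N)+O(1)$ w.p.1 [14]. Sums of $\zeta_i(t-1)\xi_j(t)$ with bounded predictable weights are therefore $o(\Delta_N)$.

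Let $b(t)$ be bounded and predictable, with $B(t)=\sum_{l\le t}b(l)=o(t)$. For $X(t)=\zeta_i(t)\zeta_j(t)$, summation by parts gives

$$
\sum_{t\le N}b(t)X(t-1)=B(N)X(N)-\sum_{t\le N}\frac{B(t)}t\;t\big(X(t)-X(t-1)\big).
$$

Here

$$
t\big(X(t)-X(t-1)\big)=\zeta_i(t-1)\xi_j(t)+\zeta_j(t-1)\xi_i(t)+O(|\zeta(t-1)|^2+1/t),
$$

so the sum is $o(\Delta_N)$. Bounded predictable coefficients of quadratic terms may thus be replaced by their time averages. In particular,

$$
\sum_{t\le N}e^2(t)=\operatorname{tr}Z_N+o(\Delta_N). \tag{11}
$$

Next, with $\zeta=\zeta(t-1)$, the increment of $t\zeta(t)\zeta^\top(t)$ equals

$$
\zeta\zeta^\top-A(t)\zeta\zeta^\top-\zeta\zeta^\top A^\top(t)+\xi\zeta^\top+\zeta\xi^\top+\xi\xi^\top/t+o(|\zeta|^2+1/t).
$$

Martingale convergence and partial summation give $\sum_{t\le N}\xi\xi^\top/t=(\Sigma+o(1))\log N$. Hence

$$
N\zeta(N)\zeta^\top(N)+AZ_N+Z_NA^\top-Z_N=\Sigma\log N+o(\Delta_N). \tag{12}
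$$

The trace of (12) shows that $\Delta_N=O(\operatorname{tr}Z_N+\log N)$. By (11), $\sigma^2J(N)$ and $\operatorname{tr}Z_N/\log N$ then have the same lower and upper limits.

Let $N$ run through a sequence that realizes the finite lower limit. On $Ne^{-\sqrt{\log N}}\le t<N$, the sum of $1/t$ is asymptotic to $\sqrt{\log N}$, while the sum of $|\zeta(t)|^2$ is $O(\log N)$. Some $N'$ in this range therefore has $N'|\zeta(N')|^2=O(\sqrt{\log N})$. Moreover $\log N'\sim\log N$ and $Z_{N'}\le Z_N$. By (12), any limit point $\Pi$ of $Z_{N'}/\log N'$ satisfies (10). ∎

*Theorem 1:* Consider (3) under M1, G1, S1–S3 and A1. Let $\lambda_i$ be the eigenvalues of $K^{1/2}HK^{1/2}$, and let $\kappa=\lambda_{\max}/\lambda_{\min}$. Then, w.p.1 on $\mathcal C$,

$$
J(N)\to\mathcal J=\begin{cases}\displaystyle\sum_{i=1}^d\frac{(\bar\alpha\lambda_i)^2}{2\bar\alpha\lambda_i-1},&2\bar\alpha\lambda_{\min}>1,\\[2mm] \infty,&\text{otherwise.}\end{cases}
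$$

Furthermore $\mathcal J\ge\kappa/4$ for every $\bar\alpha$, and $\mathcal J\le d\kappa$ for $\bar\alpha=1/\lambda_{\min}$.

*Proof:* By (8) and (9), Lemma 1 applies to $\zeta=H^{1/2}\vartheta$, with $A=\bar\alpha H^{1/2}KH^{1/2}$ and $\Sigma=\sigma^2A^2$. In an eigenbasis of $A$, the diagonal of (10) reads

$$
(2\bar\alpha\lambda_i-1)\Pi_{ii}=\sigma^2(\bar\alpha\lambda_i)^2 .
$$

This gives $\liminf J(N)\ge\mathcal J$ in both cases. If $2\bar\alpha\lambda_{\min}>1$, dropping the first term on the diagonal of (12) gives $\limsup J(N)\le\mathcal J$. The last claims follow because $x^2/(2x-1)$ exceeds $x/2$ for $x>1/2$ and is at most $x$ for $x\ge1$. ∎

The Gauss-Newton choice $K=H^{-1}$, $\bar\alpha=1$ gives $\mathcal J=d$, which is the smallest possible value.

## IV. LOWER BOUNDS

### A. Lower Bounds - Common Part

Write $\ell^+=\max(\ell,0)$ and define

$$
Q(\ell)=\frac4\pi\sum_{j\ge0}\frac{(-1)^je^{-(2j+1)|\ell|}}{(2j+1)^2},\qquad \Phi(\ell)=2\ell^++Q(\ell).
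$$

Then $Q>0$ and $\Phi'(\ell)=\frac4\pi\arctan e^\ell$. Let $P_z(\omega)=\operatorname{Re}z/(\pi|z-i\omega|^2)$ be the Poisson kernel of the right half plane. For $r=e^\ell$,

$$
\int P_r(\omega)\,2(\log|\omega|-s)^+d\omega=\Phi(\ell-s), \tag{13}
$$

because both sides vanish as $\ell\to-\infty$ and have the same derivative in $\ell$.

For $0\le p\le1$ and $\mathbf s=(s_1,\dots,s_m)$, put

$$
\begin{aligned}
\Lambda_p(\ell,s)&=Q(\ell-s)+|\ell-s|-|\ell-ps|\\
&=\Phi(\ell-s)-2(\ell-ps)^++(1-p)s,\\
G_p(\mathbf s)&=\sup_{\ell\in\mathbb R}\sum_{j=1}^m\Lambda_p(\ell,s_j),\qquad
\log\gamma_p=\inf_{m\ge1}\ \inf_{\mathbf s\in\mathbb R^m}\frac{G_p(\mathbf s)}m .
\end{aligned}\tag{14}
$$

The exponent $p$ will describe normalization by the $p$th power of the diagonal. ADAM corresponds to $\gamma=\gamma_{1/2}$.

Let $h_k=E[(\delta^k\nu)^2]$, $0\le k<n$, be the diagonal of $R$, and put $s_k=\frac12\log(h_k/h_{k-1})$ for $1\le k<n$. The spectral representation of $\nu$ gives

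$$
c^\top Rc=\int|c(z)|^2d\mu(z),\qquad h_k=\int|z|^{2k}d\mu(z),
$$

for a measure $\mu$ on the circle $|1+T_sz|=1$. The Cauchy-Schwarz inequality shows that $s_1\le\dots\le s_{n-1}$.

The conditioning problem is now reduced to an extremal problem for polynomials, in the spirit of [11]. Here the weight is built from the diagonal of the matrix itself.

*Lemma 2:* If $R>0$, there is a real $c\ne0$ such that, for all $p\in[0,1]$,

$$
h_{\max}^{1-p}\sum_kc_k^2h_k^p\ \ge\ n^{-2}e^{G_p(\mathbf s)}\,c^\top Rc .
$$

*Proof:* Let $Y(z)=\sum_k|z|^{2k}/h_k$. On the circle $z=(e^{i\omega}-1)/T_s$, this is a positive cosine polynomial of degree $n-1$. The Fejér-Riesz theorem gives a real polynomial $c$ of degree $n-1$, with all zeros inside the circle, such that $|c|^2=Y$ on the circle. Thus $c^\top Rc=n$.

The function $\log Y$ is subharmonic. Hence $\log|c|^2-\log Y$ is superharmonic outside the circle. It is bounded there and vanishes on the circle, so it is nonnegative by the minimum principle. Since the $s_j$ are ordered,

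$$
\max_k\frac{e^{2k\ell}}{h_k^p}=h_0^{-p}\exp\sum_j2(\ell-ps_j)^+. \tag{15}
$$

The imaginary axis does not meet the interior of the circle. On that axis, (15) with $p=1$ therefore gives

$$
\log|c(i\omega)|^2\ge-\log h_0+\sum_j2(\log|\omega|-s_j)^+ .
$$

All zeros of $c$ lie in the left half plane, so the Poisson formula and (13) give

$$
c(e^\ell)^2\ge h_0^{-1}\exp\sum_j\Phi(\ell-s_j).
$$

On the other hand, the Cauchy-Schwarz inequality and (15) give

$$
c(e^\ell)^2\le n\,h_0^{-p}\exp\Big(\sum_j2(\ell-ps_j)^+\Big)\sum_kc_k^2h_k^p .
$$

Finally $h_{\max}\ge\sqrt{h_0h_{n-1}}=h_0\exp\sum_js_j$. Combining the last three inequalities and taking the supremum over $\ell$ proves the lemma. ∎

Now let $K$ be diagonal, with entries $K_k$ on the block of M2. The Rayleigh quotient gives

$$
\lambda_{\min}\le\frac{\Gamma\,c^\top Rc}{\sum_kc_k^2/K_k}.
$$

Lemma 2 therefore yields the implication

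$$
\frac{\lambda_{\max}}{K_k}\ge h_{\max}^{1-p}h_k^p\ \text{ for all }k
\quad\Longrightarrow\quad
\kappa\ge\frac{e^{G_p(\mathbf s)}}{\Gamma n^2}\ge\frac{\gamma_p^{\,n-1}}{\Gamma n^2}. \tag{16}
$$

Since $\lambda_{\max}\ge K_jH_{jj}$ for each $j$, the premise holds with $p=1$ for every diagonal $K$, and with $p=0$ for $K=I$.

For $p=0$ one has $\Lambda_0(0,s)\ge Q(0)\ge\Lambda_0(\ell,0)$. Thus $\gamma_0=e^{Q(0)}\approx3.210$, which is Beckermann's constant.

### B. The Normalized Stochastic Gradient Case

Let $K$ be given by (7), and let $H_{jj}$ be the largest diagonal element of the block. For every $\epsilon\ge0$,

$$
\frac{\lambda_{\max}}{K_k}\ge H_{jj}\frac{\sigma\sqrt{H_{kk}}+\epsilon}{\sigma\sqrt{H_{jj}}+\epsilon}\ge\sqrt{H_{jj}H_{kk}}\ge\sqrt{h_{\max}h_k}. \tag{17}
$$

Hence (16) applies with $p=1/2$, and it remains to locate $\gamma$.

For a lower estimate, take $\ell=0$ in (14). The function $\Lambda_{1/2}(0,s)=Q(s)+|s|/2$ is minimal where $\frac4\pi\arctan e^{-|s|}=\frac12$, that is, at $|s|=\log(1+\sqrt2)$. Its value there exceeds $0.958$, which exceeds $\log2.60$.

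For an upper estimate, let $\mathbf s$ have five entries $0.8$, five entries $-0.8$ and one entry $0$. The function $Q(\ell)+|\ell|=\Phi(\ell)-\ell$ is convex, with slope in $(-1,1)$. The sum in (14) is therefore even in $\ell$, convex on $[0,0.4]$, and decreasing for $\ell>0.4$. It follows that

$$
G_{1/2}(\mathbf s)=4+\max\{Q(0)+10Q(0.8),\ 6Q(0.4)+5Q(1.2)\}.
$$

The alternating series gives $Q(0)<1.1663$, $Q(0.4)<0.8166$, $Q(0.8)<0.5602$ and $Q(1.2)<0.3798$. Hence $\log\gamma<10.8/11<\log2.67$.

Together with Theorem 1, these estimates prove the main lower bound.

*Theorem 2:* Let M1, M2, G1 and S1–S3 hold. For all $T_s>0$, $\bar\alpha>0$, $\beta_1\in[0,1)$ and $\epsilon\ge0$, long-memory ADAM (3), (4) satisfies

$$
\lim_{N\to\infty}J(N)\ \ge\ \frac{\gamma^{\,n-1}}{4\Gamma n^2}\qquad\text{w.p.1 on }\mathcal C,
$$

where $2.60<\gamma<2.67$. For the linear and Hammerstein systems of Section III-A, $\Gamma=1$.

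### C. Examples that Attain the Exponent

Lemma 2 has the following converse.

*Lemma 3:* Let $\bar s_1\le\dots\le\bar s_{n-1}$ lie in $[-B,B]$ and sum to zero, and let $p\in[0,1]$. There are $T_s\in(0,1)$ and a finite moving average $\nu$ of independent random signs such that, with $D=\operatorname{diag}R$,

$$
\operatorname{cond}\big(D^{-p/2}RD^{-p/2}\big)\le9n^2\cosh(B)\,e^{G_p(\bar{\mathbf s})}.
$$

*Proof:* Put $b_k=\exp(2\sum_{j\le k}\bar s_j)\le1$ and $M(r)=\max_kr^{2k}/b_k$. First let $R$ be the moment matrix of the even measure

$$
d\mu=P_1(\omega)\,d\omega/M(|\omega|) \tag{18}
$$

on the axis $z=i\omega$. Then $h_k\le b_k\le1$. The trace shows that the largest eigenvalue of the scaled matrix is at most $n$.

Let $c^\top Rc=1$, and put $V(z)=\int P_z(\omega)\log M(|\omega|)\,d\omega$. For $\operatorname{Re}z>0$, subharmonicity and Jensen's inequality give

$$
|c(z)|^2\le e^{V(z)}\int P_z(\omega)\frac{|c(i\omega)|^2}{M(|\omega|)}d\omega\le e^{V(z)}\,\frac{1+|z|^2}{\operatorname{Re}z}.
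$$

The last step bounds $P_z/P_1$. It uses that $|z-i\omega|^2$, as a quadratic form in $(1,\omega)$, has determinant $(\operatorname{Re}z)^2$ and trace $1+|z|^2$.

The function

$$
V(e^{\ell+i\varphi})=\int P_{e^{i\varphi}}(\omega)\log M(e^\ell|\omega|)\,d\omega
$$

is convex in $\ell$ and harmonic in $(\ell,\varphi)$. It is therefore concave in $\varphi$. Being even in $\varphi$, it is maximal at $\varphi=0$, where (13) evaluates it.

The same bound applies to $c(-z)$. The mean of $|\cos\varphi|^{-1/2}$ over a period is at most 2, so Cauchy's coefficient formula gives

$$
c_k^2e^{2k\ell}\le8\cosh(\ell)\exp\sum_j\Phi(\ell-\bar s_j).
$$

Choose $\ell=p\bar s_{\max(k,1)}$. Then $e^{2k\ell}/b_k^p=\exp\sum_j2(\ell-p\bar s_j)^+$. Since the $\bar s_j$ sum to zero,

$$
c_k^2h_k^p\le c_k^2b_k^p\le8\cosh(B)\,e^{G_p(\bar{\mathbf s})}.
$$

Summation over $k$ proves the claim for (18), with 8 in place of 9.

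It remains to pass to discrete time. Truncate (18) to a continuous even density of compact support, with an arbitrarily small change of $R$. On this support, $(e^{i\omega T_s}-1)/T_s\to i\omega$ uniformly as $T_s\to0$. For a small fixed $T_s$, approximate the density uniformly on $|\omega|\le\pi/T_s$ by positive cosine polynomials in $\omega T_s$. By the Fejér-Riesz theorem these are spectra of finite moving averages. Continuity of the condition number completes the proof. ∎

The matrix of Lemma 3 is the Hessian of an identification problem. Take the linear chain with $a(\delta)=(\delta+1)^n$ and the input $u=a(\delta)^2\nu$. Then $\psi_k^\star=-\delta^k\nu$, so $H=R$ and $d=n$. For $p=1/2$, the condition number in Lemma 3 equals $\kappa$ for (7) with $\epsilon=0$. For $\epsilon>0$ it is the limit of $\kappa$ as the input amplitude grows.

Next choose $\mathbf s^0\in\mathbb R^m$ with $G_p(\mathbf s^0)/m\le\log\gamma_p+\epsilon_0$, where $\epsilon_0>0$ is arbitrary. Form $\bar{\mathbf s}$ by sorting $\lfloor(n-1)/(2m)\rfloor$ copies of $(\mathbf s^0,-\mathbf s^0)$, padded with zeros. The function $G_p$ is subadditive under concatenation and invariant under a change of sign. Hence $G_p(\bar{\mathbf s})\le n(\log\gamma_p+\epsilon_0)+O(1)$, while $B$ is independent of $n$. Lemma 3 and Theorem 1 give examples with

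$$
\mathcal J=O\big(n^3\gamma_p^{\,n}e^{\epsilon_0n}\big). \tag{19}
$$

It must also be checked that $\mathcal C$ is not a null event in these examples. Let $K(t)$ be given by (4) or be constant. Take $\hat\theta(0)=\theta^\star$, with $\alpha(t)=0$ for $t\le t_0$ and $\alpha(t)=\bar\alpha/t$ afterwards. Fix a small $r>0$. Stop at the first $t\ge t_0$ where $|\tilde\theta(t)|>r$, or where a sample mean of $(\psi_i^\star w)^2$ deviates from its expectation by more than $r$. The probability of the second event tends to zero as $t_0\to\infty$.

Up to the stopping time, the derivations of (8) and (9) hold with constants independent of $t_0$. The differences $\psi-\psi^\star$ and $K(t)-K$ are now $O(r)$. For small $r$ and some $c_1>0$, the function $W=\vartheta^\top K^{-1}\vartheta$ therefore satisfies

$$
W(t)-W(t-1)\le-\frac{c_1}tW(t-1)-\frac{2\bar\alpha}t\vartheta^\top(t-1)\big(\psi^\star\psi^{\star\top}-H\big)\vartheta(t-1)+\xi_0(t)+O(t^{-2}),
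$$

where $\xi_0(t)=O(1/t)$ is a martingale difference.

The autocovariances of $\psi^\star\psi^{\star\top}$ decay exponentially. The tails $T(t)=\sum_{j\ge t}(\psi^\star(j)\psi^{\star\top}(j)-H)/j$ thus have second moments $O(1/t)$. It follows that, w.p.1, $\sum_t\|T(t)\|/t<\infty$ and $T(t)\to0$. The latter holds first along squares, and then for all $t$ because the increments are $O(1/t)$.

Summation by parts and Doob's inequality now show that the partial sums of the last three terms tend to zero, uniformly and in probability, as $t_0\to\infty$. Also $W(t_0)=O(t_0^{-2})$. With probability tending to one, no stop occurs and $\sum_tW(t)/t<\infty$. Since $W$ has increments $O(1/t)$, this forces $W(t)\to0$, and stability gives $\hat x-x^\star\to0$. Thus $P(\mathcal C)\to1$.

The bounds (16) and (19) now match.

*Theorem 3:* Fix $\beta_1$, $\epsilon$ and a noise satisfying S2. Let $\mathcal J_n$ be the infimum of $\mathcal J$ for (3), (4) over $T_s$, $\bar\alpha$, stable linear chains of order $n$, and nonzero inputs that are finite moving averages of independent random signs. Then

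$$
\lim_{n\to\infty}\mathcal J_n^{1/n}=\gamma .
$$

For the scalar gain $K(t)=I$ the limit is $\gamma_0$. In each example, the initial value and a gain sequence satisfying G1 can be chosen to make $P(\mathcal C)$ arbitrarily close to one.

### D. The Sign-Sign Case

The algorithm (5) is treated under one more condition. Let $\chi=\operatorname{sign}(\psi^\star)$.

- **A2:** $w$ has median zero and a density $p_w$ that is continuous and positive at $0$. Each $\psi_i^\star$ is nonzero w.p.1, and $S=E[\chi\chi^\top]>0$.

Put $c_w=2p_w(0)$ and $c_\psi=\min_iE|\psi_i^\star|/\sqrt{H_{ii}}$. By Hölder's inequality, $c_\psi^{-2}\le\max_iE[\psi_i^{\star4}]/H_{ii}^2$.

The conditional mean of $\operatorname{sign}(w+e)$ is $c_we+o(e)$. On $\mathcal C$, ergodicity and $\psi-\psi^\star\to0$ imply that $\operatorname{sign}\psi=\chi$ outside a set of times of density zero. By (8), Lemma 1 applies to $\zeta=H^{1/2}\tilde\theta$ with

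$$
A=\bar\alpha c_wH^{1/2}E[\chi\psi^{\star\top}]H^{-1/2},\qquad \Sigma=\bar\alpha^2H^{1/2}SH^{1/2}.
$$

A Schur complement in the second moment matrix of $(\chi,\psi^\star)$ gives $AA^\top\le c_w^2\Sigma$.

Suppose that $\liminf J(N)<\infty$. Take $\Pi$ from (10) and put $X=c_w^2\operatorname{tr}\Pi$. Expansion of

$$
(c_w\Pi-A/c_w)(c_w\Pi-A/c_w)^\top\ge0
$$

gives $\Pi\le c_w^2\Pi^2$. Since $\Sigma>0$, (10) shows that $\Pi$ is nonsingular. Hence $\Pi\ge c_w^{-2}I$.

A small gain is penalized in the weakest direction. Let $l$ be a unit eigenvector of $H$ for $\lambda_{\min}(H)$. Since $S\le dI$, one has $|A^\top l|^2\le c_w^2\bar\alpha^2d\,\lambda_{\min}(H)$. By (10),

$$
l^\top\Pi l\le2|A^\top l|\,|\Pi l|\le2|A^\top l|\big(l^\top\Pi l\,\operatorname{tr}\Pi\big)^{1/2}.
$$

Combined with $\Pi\ge c_w^{-2}I$, this gives

$$
1\le4c_w^2\bar\alpha^2d\,\lambda_{\min}(H)\,X. \tag{20}
$$

A large gain is penalized through the trace. By (10),

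$$
\operatorname{tr}\Sigma\le2\|A\|\operatorname{tr}\Pi\le2c_w\sqrt{\operatorname{tr}\Sigma}\,\operatorname{tr}\Pi,
$$

so $c_w^2\operatorname{tr}\Sigma\le4X^2$. Also $c_w^2\operatorname{tr}\Sigma\ge\operatorname{tr}(AA^\top)\ge(\operatorname{tr}A)^2/d$, where

$$
\operatorname{tr}A=\bar\alpha c_w\sum_iE|\psi_i^\star|\ge\bar\alpha c_wc_\psi\sqrt{\lambda_{\max}(H)} .
$$

Thus

$$
c_w^2\bar\alpha^2c_\psi^2\lambda_{\max}(H)\le4dX^2. \tag{21}
$$

Elimination of $\bar\alpha$ from (20) and (21) gives $X^3\ge c_\psi^2\operatorname{cond}(H)/(16d^2)$. Inserting (16) with $p=0$ leads to the next result.

*Theorem 4:* Let M1, M2, G1, S1–S3 and A2 hold. For every $\bar\alpha$, the sign-sign algorithm (5) satisfies

$$
\liminf_{N\to\infty}J(N)\ \ge\ \frac1{c_w^2\sigma^2}\left(\frac{c_\psi^2\,\gamma_0^{\,n-1}}{16\,\Gamma d^2n^2}\right)^{1/3}\qquad\text{w.p.1 on }\mathcal C .
$$

### E. Arbitrary Diagonal Scaling

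One might try to escape Theorem 2 by removing the square root in (4), or by rescaling the parameters as in [5]. Both changes give another diagonal $K$. Then (16) applies with $p=1$, where $\Lambda_1(\ell,s)=Q(\ell-s)$.

The series for $Q$ gives $\int_{\mathbb R}Q=\pi^2/4$ and

$$
\int_\ell^\infty Q\le\frac4\pi e^{-\ell}\le\frac98Q(\ell),\qquad \ell\ge0 .
$$

Suppose that $m$ of the $s_j$ lie in an interval of length $L$. Integrate $\sum_jQ(\ell-s_j)$ against Lebesgue measure on this interval, with a mass $9/8$ added at each end. Each of the $m$ terms contributes at least $\pi^2/4$, and the total mass is $L+9/4$. Hence

$$
G_1(\mathbf s)\ge\frac{\pi^2m}{4L+9}. \tag{22}
$$

In particular one may take $m=n-1$ and the *logarithmic bandwidth* $L=s_{n-1}-s_1$.

For a linear chain, this bandwidth can be related to the experiment. Each $e^{2s_k}$ is a weighted mean of $|z|^2=(2\sin(\omega/2)/T_s)^2$ over the spectrum of $\nu$. If the input spectrum lies in $0<\omega_1\le|\omega|\le\omega_2\le\pi$, it follows that $L\le\log(\omega_2/\omega_1)$.

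Suppose instead that the input is white and that all poles lie in $|q|\le1-1/\tau$. The spectral density $\phi$ of $\nu=-a(\delta)^{-2}u$ then satisfies $|\phi'|\le4n\tau\phi$. One may take $T_s=1$, since $T_s$ only translates the $s_k$. With $r=2\sin(\omega/2)$, integration of the derivative of $r^{2k-1}\cos(\omega/2)\phi$ over $[0,\pi]$ gives

$$
(2k-1)h_{k-1}-\tfrac k2h_k\le4n\tau\sqrt{h_kh_{k-1}} .
$$

Since $e^{s_k}\le2$, this implies $e^{s_k}\ge k/(5n\tau)$. The $\lfloor n/2\rfloor$ values $s_k$ with $k\ge n/2$ therefore lie in an interval of length $\log(20\tau)$.

For a converse, apply Lemma 3 with $p=1$ and equally spaced $\bar s_j$ spanning $[-B,B]$. Comparison with the integral gives $G_1(\bar{\mathbf s})\le2Q(0)+\pi^2n/(8B)$. In (18), $M=1$ for $|\omega|\le e^{-B}$, which implies $h_1/h_0\ge e^{-2B}/6$. The substitution $\omega\to1/\omega$ gives $h_k=h_{n-1-k}$. The bandwidth is therefore at most $2B+\log6$, and it stays below $2B+2$ after the passage to discrete time.

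Theorem 1, (16) and (22) turn these observations into the last result.

*Theorem 5:* Consider (3) under M1, M2, G1, S1–S3 and A1, with any diagonal $K$. Then

$$
\mathcal J\ge\frac1{4\Gamma n^2}\exp\frac{\pi^2(n-1)}{4L+9},\qquad L=s_{n-1}-s_1 .
$$

For a linear chain with white input and poles in $|q|\le1-1/\tau$,

$$
\mathcal J\ge\frac1{4n^2}\exp\frac{\pi^2\lfloor n/2\rfloor}{4\log(20\tau)+9}.
$$

Conversely, fix $L_0>2$. For every $n\ge3$ there are a linear chain, an input with $L\le L_0$, a constant diagonal $K$ and a gain for which $\mathcal J=O\big(n^3\exp(\pi^2n/(4L_0-8))\big)$.

## V. NUMERICAL RESULTS

The numbers in this section are evaluations of the bounds, and no simulation is involved. For a linear chain, the bound of Theorem 2 exceeds the Gauss-Newton value $n$ from $n=10$ onwards, and it exceeds $4\cdot10^4$ at $n=20$. It does not concern the first order experiment of [1].

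Theorem 2 describes the most favourable experiment, and an ordinary one can be much worse. Let $T_s=1$ and $y(t)=u(t-n)+w(t)$, with independent random signs as input. This is the linear chain with $a(\delta)=(1+\delta)^n$. Expansion of $\delta^k=(q-1)^k$ and $q^j=(1+\delta)^j$ gives

$$
h_k=\binom{2k}k,\qquad (H^{-1})_{kk}=\sum_{j=k}^{n-1}\binom jk^2 .
$$

Since $1/\lambda_{\min}\ge(H^{-1})_{kk}/K_k$, Theorem 1 and (17) show that long-memory ADAM has

$$
\mathcal J\ge\tfrac14\sqrt{h_{n-1}h_k}\,(H^{-1})_{kk}
$$

for every $k$ and every tuning. Taking $k=2$ gives $\mathcal J>235$ for $n=5$. Taking $k=5$ gives $\mathcal J>1.7\cdot10^7$ for $n=10$.

The same model set can instead be parameterized by the coefficients of $q^k$ in the denominator. Then $H=I$, and long-memory ADAM with $\bar\alpha=\sigma+\epsilon$ has $\mathcal J=n$. In this example the entire loss is caused by attaching the weights to the states of the chain.

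## VI. CONCLUSIONS

The paper showed that the convergence result of [1] cannot be sharpened to an accuracy guarantee that is polynomial in the model order. With $1/t$ gains, white noise and one weight per chain state, long-memory ADAM loses an exponential factor on every stable linear or Hammerstein system with nonsingular Hessian. The best possible base is exactly $\gamma\in(2.60,2.67)$, compared with 3.21 for a scalar gain. The loss persists for nonlinear RNNs when $\Gamma$ is moderate. It also persists for every diagonal scaling when the logarithmic bandwidth is bounded.

The sign-sign exponent of Theorem 4 is not claimed to be exact. Fixed $\beta_2\in(0,1)$, singular Hessians and averaging of the iterates are outside the analysis. Within its scope, the Gauss-Newton value and Section V point to two remedies for long chains: a non-diagonal gain, or a different basis for the states that enter the network.

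## REFERENCES

[1] T. Wigren, R. Zhang and P. Mattsson, "Convergence in on-line learning of static and dynamic systems," arXiv:2501.03049, 2025.

[2] D. P. Kingma and J. Ba, "Adam: A method for stochastic optimization," in *Proc. ICLR*, 2015.

[3] L. Ljung and T. Söderström, *Theory and Practice of Recursive Identification*. MIT Press, 1983.

[4] M. Gevers and G. Li, *Parametrizations in Control, Estimation and Filtering Problems: Accuracy Aspects*. Springer, 1993.

[5] T. Wigren, "Recursive prediction error identification and scaling of non-linear state space models using a restricted black box parameterization," *Automatica*, vol. 42, pp. 159–168, 2006.

[6] M. Hardt, T. Ma and B. Recht, "Gradient descent learns linear dynamical systems," *J. Mach. Learn. Res.*, vol. 19, 2018.

[7] A. Barakat and P. Bianchi, "Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization," *SIAM J. Optim.*, vol. 31, 2021.

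[8] S. Dereich and A. Jentzen, "Convergence rates for the Adam optimizer," arXiv:2407.21078, 2024.

[9] R. Das, N. Agarwal, S. Sanghavi and I. S. Dhillon, "Towards quantifying the preconditioning effect of Adam," arXiv:2402.07114, 2024.

[10] X. Zheng, Y. Jin and L. Guo, "Analysis of Adam algorithms for stochastic dynamic systems," arXiv:2606.28879, 2026.

[11] B. Beckermann, "The condition number of real Vandermonde, Krylov and positive definite Hankel matrices," *Numer. Math.*, vol. 85, pp. 553–577, 2000.

[12] B. Beckermann and A. Townsend, "On the singular values of matrices with displacement structure," *SIAM J. Matrix Anal. Appl.*, vol. 38, 2017.

[13] M. Pelletier, "On the almost sure asymptotic behaviour of stochastic algorithms," *Stochastic Process. Appl.*, vol. 78, 1998.

[14] M. Duflo, *Random Iterative Models*. Springer, 1997.
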